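# An infinite hierarchy of avalanche classes in finely tuned Wilson–Cowan networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piuvezam, Marin, Copelli and Muñoz found anomalous avalanches in the stochastic Wilson–Cowan model at a point where two eigenvalues vanish together. There, size grows as the fourth power of duration, while the survival exponent keeps its directed-percolation value $\delta=1$. This paper studies points where $m$ eigenvalues vanish in a single Jordan block. For every $m\ge2$, I construct a finely tuned, fully connected network of $2m+3$ excitatory and inhibitory populations. I prove that, in the infinite-size limit, its avalanche exponents are $\gamma=2m$, $\tau_t=1+\delta_m$, $\tau=1+\delta_m/(2m)$ and $\eta=2m-1-\delta_m$, with $\tau$ and $\tau_t$ defined through tail probabilities. Here $\delta_m$ is the survival exponent of an $m$th-order Langevin equation with square-root noise. The main estimate is the lower bound $\delta_m\ge c\sqrt m$, which is sharp up to the constant. Along this hierarchy, $\gamma$, $\eta$ and $\tau_t$ are therefore unbounded, and $\tau-1$ is of order exactly $m^{-1/2}$.

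## I. Introduction

At the mean-field level, avalanches at a transition into an absorbing state usually follow the critical branching process. Their sizes and durations have exponents $\tau=3/2$ and $\tau_t=2$, and size grows as duration to the power $\gamma=2$. The survival probability decays with exponent $\delta=1$, and the mean activity has exponent $\eta=0$. These directed-percolation (DP) values are the usual reference for neuronal avalanches [1].

Inhibition can change them. Working with the stochastic version [2] of the Wilson–Cowan model [3], Piuvezam *et al.* [4] identified a Hopf tricritical point (H+TDP), at which the linearized dynamics is a nilpotent Jordan block of size two. Their simulations and scaling arguments give $\gamma=4$, $\eta=2$ and $\tau=5/4$. They also find that $\delta=1$ and $\tau_t=2$ are shared by all their continuous transitions. Corral López *et al.* [5] studied the same degeneracy in a related model.

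Longer Jordan blocks are known from feed-forward chains of critical processes [6–8]. Those chains have no inhibitory feedback, and their survival exponent decreases with their length $m$, as $2^{1-m}$ [6]. Higher-order Langevin equations with *additive* noise have also been studied extensively. Their survival exponents lie between a positive constant and $1/4$ at all orders $m\ge2$ [9, 10]. The theory of Volterra square-root processes [11] has the right noise, but it concerns kernels that preserve positivity, which the kernels below do not. How large can the anomalous exponents of Ref. [4] become, and does $\delta=1$ persist?

Here I answer both questions by constructing networks with a critical Jordan block of any size $m$. Their avalanches have $\gamma=2m$, and their survival exponent is of order $\sqrt m$.

The square root has a simple origin. The activity at time $t$ is set mostly by the noise near time $t/2$, in a window of relative width $m^{-1/2}$. Survival should thus require about $\sqrt m$ favorable fluctuations per unit of $\log t$. The difficulty is that the noise amplitude depends on the activity, so a surviving avalanche might concentrate its noise in a few windows. A determinant estimate rules this out. The other tools are classical: Lamperti's logarithmic time, exponential martingales, fluid limits, and Foster–Lyapunov estimates over state-dependent times.

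## II. The networks and their avalanche exponents

Take populations of $N_0$ binary neurons, synaptic weights $w_{ij}/N_0$, decay rate $1$, no external field, and the response function $\max(\tanh,0)$ of Ref. [4]. Let $X_i$ count the active neurons of population $i$. Throughout, the limit $N_0\to\infty$ is taken first. It gives the Markov chain

$$
X_i\to X_i+1\ \text{ at rate }\Big(\sum_j w_{ij}X_j\Big)_+,\qquad X_i\to X_i-1\ \text{ at rate }X_i .\tag{1}
$$

The norm $|\cdot|$ of a vector is the sum of the absolute values of its entries.

Fix $m\ge2$. The network has a *core* $n=(E_1,\dots,E_m,I_1,\dots,I_m)$ and a *brake* $(D,U,Z)$. With sums over $1\le j\le m$, set $\mu=10m2^m$ and

$$
g(n)=\sum_{j\text{ odd}}\binom mjE_j-\sum_{j\text{ even}}\binom mjI_j,\qquad
f(n)=\frac1{2m}\sum_jE_j+\sum_{j\text{ even}}\binom mjE_j-\sum_{j\text{ odd}}\binom mjI_j .
$$

The inputs $\sum_jw_{ij}X_j$ are as follows.

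| Population | Input |
|---|---|
| $E_1$ and $I_1$ | $g(n)-\mu Z$ |
| $E_j$ and $I_j$, $j\ge2$ | $E_{j-1}-\mu Z$ |
| $D$ | $f(n)-\mu Z$ |
| $U$ | $\mu(D+U)-Z$ |
| $Z$ | $\mu^2\big(U-\sum_jI_j\big)$ |

The populations $E_j,D,U$ are purely excitatory, and $I_j,Z$ are purely inhibitory. For $m=2$ and $Z=0$, the pair $(E_1,I_2)$ is exactly the H+TDP model simulated in Ref. [4]. The brake shuts down an avalanche whose input $g$ turns negative, a role played there by the trapping regions.

An avalanche starts from one active $E_1$ neuron. Let $T$ be its duration, let $S$ be its number of activations, and put $N(t)=\mathbb E|X(t)|$. Large avalanches are governed by the Langevin equation

$$
\frac{d^mx}{dt^m}=(m-1)!\,\sqrt{x}\;\xi(t),\tag{2}
$$

where $\xi$ is white noise.

**Theorem 1.** *For every $m\ge2$ there is a number $\delta_m$ such that, for any initial condition with $x(0)>0$, the first zero $\zeta_0$ of Eq. (2) satisfies $\mathbb P(\zeta_0>t)=t^{-\delta_m+o(1)}$. There are absolute constants $c,C>0$ with*

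$$c\sqrt m\le\delta_m\le C\sqrt m .$$

**Theorem 2.** *For every $m\ge2$, the avalanches of the chain (1) with the above inputs satisfy*

$$
\mathbb P(T>t)=t^{-\delta_m+o(1)},\qquad \mathbb P(S>s)=s^{-\delta_m/(2m)+o(1)},\qquad N(t)=t^{2m-1-\delta_m+o(1)} .
$$

*Moreover, $\gamma=2m$ in the following sense. For every $\varepsilon>0$,*

$$
\mathbb P\big(S>s,\ T<s^{1/(2m)-\varepsilon}\big)+\mathbb P\big(S\le s,\ T>s^{1/(2m)+\varepsilon}\big)\tag{3}
$$

*decays faster than any power of $s$.*

**Table I.** Mean-field avalanche exponents.

| | DP | H+TDP [4] | Order $m$ |
|---|---|---|---|
| $\delta$ | 1 | 1 | $\delta_m=\Theta(\sqrt m)$ |
| $\eta$ | 0 | 2 | $2m-1-\delta_m$ |
| $\tau$ | 3/2 | 5/4 | $1+\delta_m/(2m)$ |
| $\tau_t$ | 2 | 2 | $1+\delta_m$ |
| $\gamma$ | 2 | 4 | $2m$ |

## III. Scaling properties of the Langevin equation

In this section, constants without a subscript $m$ do not depend on $m$.

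### A. Logarithmic time and the scale of a state

Identify the state $(x,\dots,x^{(m-1)})$ at time $t$ with its Taylor polynomial $p_t$, and let $\Omega=\{p:p(0)>0\}$. A *killed solution* consists of an initial state $p$, a stopping time $\zeta$, and a continuous adapted process $x$ that is nonnegative on $[0,\zeta)$ and satisfies

$$
x(t)=p(t)+\int_0^{t\wedge\zeta}(t-r)^{m-1}\sqrt{x(r)}\,dB(r),
$$

with $B$ a Brownian motion. Uniqueness is not assumed. The rescaling $\mathcal R_\lambda x=\lambda^{1-2m}x(\lambda\,\cdot)$ preserves this class.

Put $\kappa=\int_0^1r^{2m-1}(1-r)^{2m-2}dr$ and $\phi(t)=\kappa t^{2m-1}$. Define the *scale* of a state by

$$
\rho(p)=\inf\{\lambda\ge0:\ |p(t)|\le\phi(\lambda+t)\text{ for all }t\ge0\}.
$$

This function is continuous, vanishes only at $p=0$, and satisfies $\rho(\mathcal R_\lambda p)=\rho(p)/\lambda$. It is therefore comparable, with constants depending on $m$, to $\max_j|p^{(j)}(0)|^{1/(2m-1-j)}$.

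For $t=e^u-1$, write

$$
y(u)=\frac{x(t)}{\phi(e^u)},\qquad q(u)=\frac{p(t)}{\phi(e^u)},\qquad z(u)=y(u)\mathbf 1_{t<\zeta},\qquad \mathbf y(u)=\mathcal R_{e^u}p_t .
$$

Then, for a Brownian motion $W$ with filtration $(\mathcal F_u)$,

$$
y(u)=q(u)+\int_0^uK(u-v)\sqrt{z(v)}\,dW(v),\qquad K(u)=\kappa^{-1/2}(1-e^{-u})^{m-1}e^{-mu}.\tag{4}
$$

We have $\int K^2=1$. By Stirling's formula, $K$ equals $m^{1/4}e^{-u}[4e^{-u}(1-e^{-u})]^{m-1}$ times a constant of order one. Consequently,

$$
\|K\|_1\asymp m^{-1/4},\qquad \|K\|_\infty+\|K'\|_1\le Cm^{1/4},\qquad \|K''\|_1\le Cm^{3/4},\tag{5}
$$

$$
cm^{1/4}e^{-2mv^2}\le K(\log2+v)\le Cm^{1/4}e^{-mv^2/2}\quad(|v|\le\tfrac1{10}),\qquad \int_0^{\log2-1/20}K^2\le Ce^{-cm}.\tag{6}
$$

**Lemma 1.** *Killed solutions with $\rho(p)\le1$ have the following properties.*

*(a) $|q(u)|\le\min\{1,(16e^{-u})^m\}$ and $|q'|\le8m^2$.*

*(b) For every $\nu\ge2$, $\|y(u)\|_{L^\nu}\le C_\nu$ and $\|\rho(p_t)\|_{L^{m\nu}}\le C_\nu(1+t)$.*

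*(c) On bounded time intervals, the laws of $(p_t,t\wedge\zeta)$ form a compact set.*

*Proof.* (a) On $[0,1]$ we have $|p|\le\kappa2^{2m-1}$. Chebyshev's growth bound for polynomials then gives $|p(t)|\le\kappa2^{2m-1}(4t)^{m-1}$ for $t\ge1$, which proves the first claim. For the second, $q$ is a polynomial of degree below $2m$ in $e^{-u}\in[0,1]$, bounded by $1$. Apply Markov's derivative inequality.

(b) After localization, the Burkholder and Minkowski inequalities give $\|y(u)\|_{L^\nu}\le1+C_\nu\sup_{v\le u}\|y(v)\|_{L^\nu}^{1/2}$. This proves the first bound. Next,

$$
p_t(r)=p(t+r)+\sum_{j<m}\binom{m-1}jr^jN_j,\qquad N_j=\int_0^{t\wedge\zeta}(t-v)^{m-1-j}\sqrt{x(v)}\,dB(v),
$$

where $\|N_j\|_{L^\nu}\le C_\nu\sqrt\kappa\,(1+t)^{2m-1-j}$. With (a), this gives $|p_t(r)|\le\kappa\,\Xi\,(1+t)^m(1+t+r)^{m-1}$ for a random variable $\Xi\ge1$ with $\|\Xi\|_{L^\nu}\le C_\nu C^m$. Hence $\rho(p_t)\le\Xi^{1/m}(1+t)$.

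(c) The martingale $x^{(m-1)}$ has bracket $((m-1)!)^2\int_0^{t\wedge\zeta}x$. The moment bounds give tightness. They also allow the martingale property and this identity to pass to limits. ∎

The next lemma is proved in Appendix A.

**Lemma 2.** *(a) Let $\mathcal Q\subset\Omega$ be compact, let $O\subset\Omega$ be open and nonempty, and let $t>0$. Then $\inf_{p\in\mathcal Q}\mathbb P_p(\zeta_0>t,\ p_t\in O)>0$.*

*(b) A killed solution with $p\ne0$ is almost surely positive on $(0,\zeta)$. For each $t>0$, it satisfies $\mathbb P(\zeta\ge t,\ x(t)=0)=0$.*

### B. Lower bound on the survival exponent

**Proposition 3.** *For all sufficiently large $m$, every killed solution with $\rho(p)=1$ satisfies*

$$\mathbb P(\zeta\ge e^{\sqrt m}-1)\le e^{-cm}.$$

*Proof.* Put $L=\sqrt m$ and $\mathcal A=\{\zeta\ge e^L-1\}$. Call an event *negligible* if its intersection with $\mathcal A$ has probability at most $e^{-cm}$ for large $m$. Unions of polynomially many such events are negligible. We show that both large and small values of

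$$Q=\int_0^Lz(u)\,du$$

are negligible.

**Step 1: $Q\ge\varepsilon L$ is negligible for every fixed $\varepsilon>0$.** Integrate Eq. (4). On $\mathcal A$, this gives $Q=\int_0^Lq+M$, where

$$M=\int_0^L\Big(\int_0^{L-v}K\Big)\sqrt{z(v)}\,dW(v).$$

Lemma 1(a) gives $\int|q|\le4$. Put $\lambda=\|K\|_1^{-2}\asymp\sqrt m$, so that $\langle M\rangle\le Q/\lambda$. On $\mathcal A$,

$$\lambda M-\tfrac12\lambda^2\langle M\rangle\ge\lambda(Q/2-4).$$

The exponential of the left side has mean at most $1$. Thus $\mathbb P(\mathcal A,\ Q\ge\varepsilon L)\le e^{-\lambda(\varepsilon L/2-4)}$.

**Step 2: a Gaussian approximation.** Fix $v_0\in[0,3]$. For $0\le k\le k_*:=\lfloor L\rfloor$, put

$$
v_k=v_0+k\log2,\qquad v_k^-=(v_k-\tfrac1{10})_+,\qquad \mathcal G_k=\mathcal F_{v_k^-},\qquad \hat y_k(u)=\mathbb E[y(u)\mid\mathcal G_k].
$$

For $k<k_*$ and $u\in[v_{k+1},v_{k+1}+\frac1{20}]$, define

$$
Y_k(u)=\hat y_k(u)+\int_{v_k^-}^{v_k+1/10}K(u-v)\sqrt{|\hat y_k(v)|}\,dW(v).
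$$

All these times lie below $L$ when $m$ is large. The process $Y_k$ is Gaussian given $\mathcal G_k$, and it is $\mathcal G_{k+1}$-measurable.

For $v$ in the range of integration, $\mathbb E|y(v)-\hat y_k(v)|^2\le C\int_0^{1/5}K^2$. On $\mathcal A$, the difference $y(u)-Y_k(u)$ is a sum of two stochastic integrals stopped at the killing time.

The first comes from replacing $\sqrt y$ by $\sqrt{|\hat y_k|}$. Since $(\sqrt y-\sqrt{|\hat y_k|})^2\le|y-\hat y_k|$, its variance is at most $\sup_v\mathbb E|y(v)-\hat y_k(v)|$. The second runs over $v>v_k+\frac1{10}$, and its variance is at most $C\int_0^{\log2-1/20}K^2$. By Eq. (6), there is an absolute $\vartheta\in(0,\frac15)$ such that

$$
\mathbb E|y(v)-\hat y_k(v)|\le e^{-20\vartheta m},\qquad \mathbb E\big[|y(u)-Y_k(u)|;\mathcal A\big]\le e^{-20\vartheta m}.\tag{7}
$$

**Step 3: a crude lower bound in every window.** Fix $w\in(0,\frac1{20}]$ with $2w^2\le\vartheta$. Let $H$ be a large absolute constant, chosen in Step 4. Put $h=m^{-1/2}$ and $n_0=\lfloor w/(Hh)\rfloor\asymp\sqrt m$, and define the windows

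$$J_{k,j}=v_k+jHh+[0,h],\qquad 0\le j<n_0 .$$

Let $A_{k,j}$, $\hat A_{k,j}$ and, for $k\ge1$, $\tilde A_{k,j}$ be the means over $J_{k,j}$ of $z$, $|\hat y_k|$ and $|Y_{k-1}|$, respectively. By Eq. (7), outside a negligible event every $\hat A_{k,j}$ and $\tilde A_{k,j}$ is within $e^{-10\vartheta m}$ of $A_{k,j}$.

Since $\rho(p)=1$, the maximum of $|q|$ is $1$. Lemma 1(a) shows that it is attained before $\log16$, and that $\int_0^3|q|\ge c/m^2$. Stopping when $\int z$ exceeds $\epsilon$ gives

$$\mathbb E\Big[\int_0^3|y-q|\,;\ \int_0^3z\le\epsilon\Big]\le3\|K\|_\infty\sqrt\epsilon .$$

Hence $\int_0^3z\le4e^{-6\vartheta m}$ is negligible. Outside this event, $A_{0,0}\ge e^{-6\vartheta m}$ for some $v_0\in h\mathbb Z\cap[0,3]$. By a union bound, we may fix $v_0$ and work on the event that this inequality holds.

Suppose that $\hat A_{k,0}\ge\frac12e^{-6\vartheta m}$. By Eq. (6), $Y_k(u)$ then has conditional standard deviation at least $ce^{-4\vartheta m}$ on each $J_{k+1,j}$. The inequality $\tilde A_{k+1,j}\le2e^{-5\vartheta m}$ forces $|Y_k|\le4e^{-5\vartheta m}$ on half of that window. Its conditional probability is therefore at most $Ce^{-\vartheta m}$. By induction, outside a negligible event, for all $k\ge1$ and all $j$,

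$$
A_{k,j}\ge e^{-5\vartheta m},\qquad \hat A_{k,j},\ \tilde A_{k,j}\in[\tfrac12A_{k,j},\,2A_{k,j}].\tag{8}
$$

**Step 4: a determinant estimate.** Choose points $u_i\in J_{k+1,i}$, and let $\Sigma$ be the conditional covariance matrix of $(Y_k(u_i))_i$. Andréief's integral form of the Cauchy–Binet identity gives

$$
\det\Sigma\ge\int_{\prod_jJ_{k,j}}\det\big[K(u_i-r_j)\big]^2\prod_j|\hat y_k(r_j)|\,dr_j .
$$

By Eq. (6), the diagonal entries of the matrix in the integrand are at least $cm^{1/4}$. The other entries are at most $Cm^{1/4}e^{-(H|i-j|-1)^2/2}$. For large $H$, Gershgorin's theorem shows that all eigenvalues have modulus at least $cm^{1/4}$. Since $h\sqrt m=1$,

$$\det\Sigma\ge c^{n_0}\prod_j\hat A_{k,j}.$$

The conditional density of $(Y_k(u_i))_i$ is at most $(\det\Sigma)^{-1/2}$. The function $\psi(r)=r^{-3/4}e^{-r}$ is convex and integrable on $(0,\infty)$. Averaging over the points $u_i$ and using Jensen's inequality, we obtain

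$$
\mathbb E[R_k\mid\mathcal G_k]\le1,\qquad R_k=C^{-n_0}\prod_j\psi(\tilde A_{k+1,j})\,\hat A_{k,j}^{1/2}.\tag{9}
$$

Here $R_k$ is set to zero if some $\hat A_{k,j}$ vanishes. It is $\mathcal G_{k+1}$-measurable.

**Step 5: summing over $k$.** Set $\lambda_k=\min\{1,(5/4)^{k-1}/m\}$ for $1\le k<k_*$, and $\lambda_{k_*}=0$. By Eq. (9) and Jensen's inequality, $\mathbb E\prod_{1\le k<k_*}R_k^{\lambda_k}\le1$. Hence $\sum_k\lambda_k\log R_k\le m$ outside a negligible event.

Write $\bar A_k=n_0^{-1}\sum_jA_{k,j}$ and $\Lambda_k=-n_0^{-1}\sum_j\log A_{k,j}$. Equation (8) gives $\lambda_1\Lambda_1\le1$ and

$$n_0^{-1}\log R_k\ge\tfrac34\Lambda_{k+1}-\tfrac12\Lambda_k-2\bar A_{k+1}-C .$$

Since $m/n_0\le CL$, it follows that

$$
\sum_{k=2}^{k_*}\big(\tfrac34\lambda_{k-1}-\tfrac12\lambda_k\big)\Lambda_k\le CL+2\sum_{k=2}^{k_*}\bar A_k .
$$

The coefficients on the left lie in $[\lambda_{k-1}/8,\,1]$, and their sum is at least $L/10$ for large $m$. Moreover, $\Lambda_k\ge\log(1/\epsilon)-\bar A_k/\epsilon$ for every $\epsilon\in(0,1)$. Therefore

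$$\frac L{10}\log\frac1\epsilon\le CL+\Big(2+\frac1\epsilon\Big)\sum_k\bar A_k .$$

A small absolute $\epsilon$ gives $\sum_k\bar A_k\ge cL$. Thus $Q\ge n_0h\sum_k\bar A_k\ge cL$ outside a negligible event. By Step 1, $\mathcal A$ itself is negligible. ∎

**Corollary 4.** *For every $m\ge2$ there is an $a\ge c\sqrt m$ such that $\mathbb E\zeta^a\le C_m\rho(p)^a$ for all killed solutions with $p\ne0$.*

*Proof.* It suffices to find $t_*$ and $\theta<1$ such that

$$
\mathbb E\big[\rho(p_{t_*})^a;\ \zeta\ge t_*\big]\le\theta\qquad\text{whenever }\rho(p)=1.\tag{10}
$$

Indeed, run successive steps, each lasting $t_*$ times the current scale. Let $\rho_k$ be the scale after $k$ steps, set to zero after killing. Then $\mathbb E\rho_k^a\le\theta^k\rho(p)^a$, and Lemma 2(b) gives $\zeta\le t_*\sum_k\rho_k$. Minkowski's inequality, or subadditivity if $a<1$, yields the claim.

For large $m$, take $t_*=e^{\sqrt m}-1$. By Cauchy–Schwarz, Lemma 1(b) and Proposition 3, the left side of Eq. (10) is at most $(Ce^{\sqrt m})^ae^{-cm/2}$ for $a\le m$. This is below $1/2$ when $a$ is a small multiple of $\sqrt m$.

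For each of the finitely many remaining $m$, take $t_*=2$. If $\mathbb P(\zeta\ge2)$ could approach $1$, Lemma 1(c) would produce a killed solution with $\zeta\ge2$ almost surely. It would satisfy $p_{3/2}(1/2)\ge0$, because this is a conditional expectation of $x(2)\ge0$. But $x(1)>0$ by Lemma 2(b), so this contradicts Lemma 2(a). Hence $\mathbb P(\zeta\ge2)$ is uniformly below $1$. Hölder's inequality now gives Eq. (10) for small $a>0$. ∎

### C. Matching upper bound

Let $p_*$ be the Taylor polynomial of degree $m-1$ of $\phi(1+t)$, and let $q_*$ be the corresponding function $q$. Taylor's formula gives

$$1=q_*(u)+\beta\int_0^uK,\qquad \beta=\|K\|_1^{-1}\asymp m^{1/4}.$$

Choose a closed ball $\mathcal N\subset\Omega$ around $p_*$ on which $|q-q_*|$ and $|q'-q_*'|$ are at most $1/10$ for all $u$. Define

$$\pi(k)=\inf_{p\in\mathcal N}\mathbb P_p\big(\zeta_0>e^k-1,\ \mathbf y(k)\in\operatorname{int}\mathcal N\big).$$

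This sequence is positive and supermultiplicative. Hence

$$
\delta_m:=-\lim_{k\to\infty}k^{-1}\log\pi(k)\quad\text{exists, and}\quad\pi(k)\le e^{-\delta_mk}.\tag{11}
$$

**Proposition 5.** $\delta_m\le C\sqrt m$.

*Proof.* Start from $p\in\mathcal N$ and put $\omega(u)=W(u)-\beta u$. Consider the event that $|\omega|\le\epsilon m^{-1/4}$ on $[0,k]$. By the Cameron–Martin formula and the Brownian small-ball estimate, its probability is at least $\frac12e^{-C_\epsilon\sqrt m\,k}$.

Since $K(0)=0$, for $i=0,1$ we have

$$
(y-1)^{(i)}(u)=(q-q_*)^{(i)}(u)+\beta\int_0^uK^{(i)}(u-v)\big(\sqrt{y(v)}-1\big)dv+\int_0^uK^{(i)}(u-v)\sqrt{y(v)}\,d\omega(v).
$$

Suppose that $|y-1|\le1/2$ and $|y'|\le C_1\sqrt m$ up to time $u$. The middle term is then at most $0.3$ in absolute value for $i=0$, and at most $C\sqrt m$ for $i=1$. Integration by parts and Eq. (5) bound the last term by

$$
\epsilon m^{-1/4}\big(4\|K^{(i+1)}\|_1+C_1\sqrt m\,\|K^{(i)}\|_1\big)\le C\epsilon(1+C_1)m^{i/2}.
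$$

Choose $C_1$ large and then $\epsilon$ small, both absolute. The two assumed bounds improve strictly, so they hold throughout $[0,k]$.

The same integration by parts, with the kernels $(1-e^{-u})^{m-1-j}e^{-mu}$, bounds every coordinate of $\mathbf y(k)$ by $C_m$. Thus $\mathbf y(k)$ lies in a compact subset of $\Omega$ that does not depend on $k$. Lemma 2(a) gives $\pi(k+1)\ge c_me^{-C\sqrt m\,k}$. ∎

Appendix B shows that no other initial state or survival strategy does better than those counted by $\pi$.

**Proposition 6.** *Every killed solution with $\rho(p)=1$ satisfies $\mathbb P(\zeta\ge t)\le C_mt^{-\delta_m}$.*

*Proof of Theorem 1.* Equation (11), Lemma 2(a) and Proposition 6 give $\mathbb P(\zeta_0>t)=t^{-\delta_m+o(1)}$. Corollary 4 and Proposition 5 give the bounds on $\delta_m$. ∎

Proposition 6, Lemma 1(b) and Hölder's inequality have one more consequence. For every $a\in(0,\delta_m)$, Eq. (10) holds with $\theta=1/2$ and a sufficiently large $t_*$.

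## IV. Scaling properties of the networks

From now on, constants may depend on $m$ and on the fixed exponents $a$ and $\varepsilon$.

### A. Action of the brake

Write $b=D+U+Z$, $d=(E_j-I_j)_j$ and $G=|d|+Z$. Define the cones

$$
\mathcal K_r=\{|n|\le rb\},\qquad \mathcal C=\mathcal K_4\cup\{g(n)\le0,\ G\le\epsilon_1|n|\}.
$$

**Lemma 7.** *There is an $\epsilon_1>0$ with the following property. Let $R$ be large, and let $X(0)\in\mathcal C$ with $|X(0)|\ge R$. With probability at least $1-Ce^{-c\sqrt R}$, the chain reaches $|X|\le R$ within time $C\log|X(0)|$, and $|X|\le C|X(0)|$ until then.*

*Proof.* Consider first the fluid equation $\dot X=-X+(wX)_+$. Multiplying $X$ by $e^t$ turns it into $\dot X=(wX)_+$, in which all coordinates are nondecreasing. We use these variables until stated otherwise. The core size $|n|$ grows at exponential rate at most $\mu/5$, and $\dot D\le2^m|n|$. Once $\mu Z\ge2^m|n|$, both $n$ and $D$ remain constant. Call such a trajectory *frozen*.

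If $|n|\le9b$ and the trajectory is not frozen, then $Z\le b/2$, so $\dot b\ge\dot U\ge\mu b/3$. Thus $|n|/b$ is nonincreasing in this region, and each $\mathcal K_r$ with $r\le8$ is invariant.

Every trajectory in $\mathcal K_8$ freezes. Otherwise $|n|$, $D$ and $Z$ would be $O(e^{\mu t/5})$, while $U$ would grow at least as $e^{\mu t/3}$. This contradicts $\dot Z\ge\mu^2(U-|n|)$.

After freezing, $V=U-\sum_jI_j$ obeys

$$\dot V=(\mu V+\text{const}-Z)_+,\qquad \dot Z=\mu^2V_+ .$$

If $V$ becomes positive, the bracket must eventually become nonpositive, since $\ddot V=\mu\dot V-\mu^2V$ has no positive solution on a half-line. From then on, $V$ is constant. In every case $U$ is bounded and $Z$ grows at most linearly. In the original variables, all trajectories in $\mathcal K_8$ therefore tend to zero.

Next suppose that $G=0$, $g(n)\le0$ and $n\ne0$. Then $f(n)>0$, so $b$ is positive at all later times. While $|n|\ge5b$, we have $U<\sum_jI_j$, hence $Z=0$ and $\dot b\ge\mu b$. The trajectory thus enters $\{|n|<5b\}$. Entering this set is an open condition. By compactness, it holds for all nonzero points of $\mathcal C$ if $\epsilon_1$ is small.

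Return to the original variables. Compactness and homogeneity give a time $t_0$ with two properties. Every trajectory from $\mathcal C$ is in $\mathcal K_5$ at time $t_0$. Every trajectory from $\mathcal K_8$ falls to a quarter of its initial size by time $t_0$.

The exponential martingale inequality and Gronwall's lemma [12] show that the chain started at $X$ stays within $|X|^{3/4}$ of the fluid trajectory on $[0,t_0]$, except with probability $Ce^{-c\sqrt{|X|}}$. The chain therefore enters $\mathcal K_6$ and then halves its size repeatedly. Each halving increases $|n|/b$ by at most $C|X|^{-1/4}$. Above size $R$ these errors sum to $O(R^{-1/4})$, so each stage starts in $\mathcal K_8$. The failure probabilities sum to at most $Ce^{-c\sqrt R}$. ∎

### B. Slow and fast variables

Write the drift of the core as $\mathsf Ln+F$. Here $\mathsf L$ is the linear map obtained by setting $Z=0$ and omitting the positive parts. Outside $\mathcal C$, the definitions give three facts.

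1. $b<|n|/4$.
2. $Z$ can increase only if $\sum_jI_j<U<|n|/4$. This implies $|n|<2|d|$ and $Z<|d|$.
3. If $g>0$, then $|F|\le CZ$. If $g\le0$, then $|n|<G/\epsilon_1$ and $|F|\le CG$.

The drift of $d$ is exactly $-d$. On the invariant subspace $\{d=0\}$, the map $\mathsf L+1$ is the companion matrix of $(\lambda-1)^m$. Hence $\mathsf L$ has one nilpotent Jordan block of size $m$, with kernel spanned by $\mathbf 1=(1,\dots,1)$. Its other eigenvalues equal $-1$.

In Jordan coordinates $(x_0,\dots,x_{m-1},d)$, with $x_m=0$,

$$
dx_j=x_{j+1}\,dt+O(|F|)\,dt+dM_j,\qquad n=\chi x_0\mathbf 1+O\Big(|d|+\sum_{j\ge1}|x_j|\Big),\tag{12}
$$

where $\chi>0$ and the $M_j$ are martingales with bounded jumps. Core population $i$ jumps at total rate $2n_i+(\mathsf Ln+F)_i$. After multiplying the Jordan basis by a suitable constant, we obtain, outside $\mathcal C$,

$$
\frac{d\langle M_{m-1}\rangle}{dt}=((m-1)!)^2x_0+O\Big(G+\sum_{j\ge1}|x_j|\Big).\tag{13}
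$$

Put $p_X(t)=\sum_{j<m}x_jt^j/j!$. For a fixed $\varepsilon\in(0,\frac14]$, define the scale of a network state by

$$\ell(X)=\max\big\{\rho(p_X),\ G^{1/(m-\varepsilon)},\ |X|^{1/(2m)}\big\}\le C|X|^{1/(m-\varepsilon)} .$$

### C. Avalanche durations

**Proposition 8.** *For $0<a<\delta_m$ and every initial state, $\mathbb E_XT^a\le C\ell(X)^a$.*

*Proof.* We show that, when $\ell=\ell(X(0))$ is large, there is a stopping time $\sigma\le C\ell$ with

$$\mathbb E\,\ell(X(\sigma))^a\le\tfrac34\ell^a.\tag{14}$$

This suffices. Iterating as in Corollary 4 bounds by $C\ell^a$ the $a$th moment of the time needed to reach a fixed finite set. From that set, absorption within unit time has probability bounded below, and $\ell(X(1))^a$ has bounded mean. Summing over the geometrically many attempts proves the proposition.

Take $t_*$ from Eq. (10) with $\theta=1/2$. Put $t_1=\ell^{\varepsilon/4}$ and $R=\ell^{m-\varepsilon/2}$. Let $\sigma_0$ be the earliest of:

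- (i) the time $t_*\rho(p_{X(0)})+t_1$;
- (ii) the first visit to $\mathcal C$;
- (iii) the first time $t\ge t_1$ with $|n|\le R$;
- (iv) the first time with $|d|>2\ell^{m-\varepsilon}$.

*Slow variables.* Fact 2 gives $G\le C\ell^{m-\varepsilon}=o(R)$ up to $\sigma_0$. Between $t_1$ and $\sigma_0$, therefore, $g>0$ and $Z$ only decays. Fact 3 gives $\int_0^{\sigma_0}|F|\,dt=o(\ell^m)$ in every $L^\nu$.

Let $\Xi=\sup_{t\le\sigma_0}\max_j|x_j(t)|/\ell^{2m-1-j}$. Before $\sigma_0$, the total jump rate is at most $C(1+\Xi)\ell^{2m-1}$. Equation (12) and Burkholder's inequality give $\|\Xi\|_{L^\nu}\le C_\nu(1+\|\Xi\|_{L^\nu}^{1/2})$. These norms are finite because the rates grow at most linearly. Hence all moments of $\Xi$ are bounded uniformly in $\ell$.

*Fast variables.* Apply the exponential martingale inequality on unit time intervals, on the event $\Xi\le\ell^{1/8}$. With probability tending to one,

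$$|d(t)|\le e^{-t}|d(0)|+\ell^{m-1/3}\qquad(t\le\sigma_0).\tag{15}$$

In particular, (iv) does not occur. By Fact 2, after time $t_1/2$ the population $Z$ only decays while it exceeds $2\ell^{m-1/3}$. Thus, with probability tending to one, $\sigma_0\ge t_1$ implies $G(\sigma_0)\le5\ell^{m-1/3}=o(\ell^{m-\varepsilon})$.

*The case $X(\sigma_0)\in\mathcal C$.* Continue until $|X|\le\sqrt\ell$. Stop earlier if the size bound of Lemma 7 fails or a further time $\ell$ elapses. This defines $\sigma$. Each moment of $|X(\sigma_0)|$ is polynomially bounded in $\ell$, so by Lemma 7 an early stop has probability smaller than any power of $1/\ell$. This case contributes $o(\ell^a)$ to Eq. (14).

*The case $X(\sigma_0)\notin\mathcal C$.* Set $\sigma=\sigma_0$. Now $\ell(X(\sigma))/\ell\le C(1+\Xi)^{1/m}$, which gives uniform integrability. Alternative (iv) has vanishing probability. In alternative (iii), $\rho(p_{X(\sigma)})\le CR^{1/m}=o(\ell)$. Both therefore contribute $o(\ell^a)$. In alternative (i), $\ell(X(\sigma))=\rho(p_{X(\sigma)})+o(\ell)$ in probability.

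Take any sequence of initial states with $\ell\to\infty$. Divide time by $\ell$ and $x_j$ by $\ell^{2m-1-j}$. In Eq. (12), the forcing and all martingales except $M_{m-1}$ vanish. The remaining martingale has vanishing jumps, and its bracket is given by Eq. (13).

Along a subsequence, the process therefore converges to a killed solution, with $\zeta=\lim\sigma_0/\ell$ and $\lambda:=\rho(p)\le1$. The limit is nonnegative before $\zeta$ because $n\ge0$. The event $\{\zeta\ge t_*\lambda\}$ is closed, so

$$
\limsup\ \ell^{-a}\,\mathbb E\,\ell(X(\sigma))^a\le\mathbb E\big[\rho(p_{t_*\lambda})^a;\ \zeta\ge t_*\lambda\big]\le\tfrac12\lambda^a .
$$

This proves Eq. (14). ∎

**Proposition 9.** *Let $a>\delta_m$ and $t\ge1$. With probability at least $ct^{-a}$, the avalanche satisfies $|X(t)|\ge ct^{2m-1}$.*

*Proof.* Choose $k$ with $\pi(k)>2e^{-ak}$, and put $\Gamma=e^k$. By lower semicontinuity and compactness, this inequality persists if the event defining $\pi(k)$ also requires $\min x>c_0$, for some $c_0>0$.

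Call a state *regular at scale $\ell$* if $b=0$, $|d|\le\ell^{m-1/4}$ and $\mathcal R_\ell p_X\in\mathcal N$. From such a state, run the chain for time $(\Gamma-1)\ell$, stopping early if $f>0$ or $g\le0$. Until then the brake is silent and $F=0$. The limit argument of Proposition 8 applies, and so does Eq. (15).

Since $g(\mathbf 1)=1$ and $f(\mathbf 1)=-\frac12$, an early stop can occur in the limit only at a zero of $x$. Before its first zero, the solution of Eq. (2) is unique. Hence, for all large $\ell$, the following holds with probability at least $\Gamma^{-a}$: the final state is regular at scale $\Gamma\ell$, and $|X|\ge c\ell^{2m-1}$ throughout the run.

Regular states exist at every large scale, and the seed can reach them in any positive time. To do so, first raise $E_1$ to a very large value. Then raise the other core populations to their targets in order of index, and finally let $E_1$ fall. This finite sequence of jumps has positive probability. Iterating the preceding estimate proves the claim. ∎

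Propositions 8 and 9 give $\mathbb P(T>t)=t^{-\delta_m+o(1)}$ and $N(t)\ge t^{2m-1-\delta_m-o(1)}$.

### D. Avalanche sizes and spreading

Fix a small $\varepsilon>0$, and stop the chain when its number of activations first exceeds $s$. The estimates below hold outside an event whose probability is smaller than any power of $1/s$.

There are at most $2s+3$ jumps, and the integrated jump rates between jumps are independent unit exponentials. Thus $\int|X|\,dt\le3s$, and exceeding $s$ activations requires $\int|X|\,dt\ge cs$. All coordinate martingales are bounded by $s^{1/2+\varepsilon}$, so $|d|\le Cs^{1/2+\varepsilon}$. No neuron stays active longer than $\log^2s$.

Put $R=s^{1/2+2\varepsilon}$. There are at most $s+1$ excursions of $|X|$ above $R$. Split each one at its first visit to $\mathcal C$. By Lemma 7, the second part lasts at most $C\log s$ and increases $|X|$ by at most a constant factor.

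In the first part, $|n|\ge4R/5$, so $Z$ does not increase and $G\le CR$. After time $\log^2s$ we have $Z=0$, and Fact 3 gives $F=0$. Hence $\int|F|\,dt\le CR\log^2s$ over this part. For any two times $r\le r+t$ in it, Eq. (12) gives

$$
\big|x_j(r+t)-p_{X(r)}^{(j)}(t)\big|\le s^{1/2+3\varepsilon}(1+t)^{m-1-j}.\tag{16}
$$

*Large avalanches are long.* Apply Eq. (16) from the start of each excursion. At every time $t$ before stopping,

$$|X(t)|\le Cs^{1/2+3\varepsilon}(1+t)^{m-1}.\tag{17}$$

Exceeding $s$ activations by time $t$ therefore requires

$$(1+t)^m\ge cs^{1/2-3\varepsilon}.\tag{18}$$

Since $\varepsilon$ is arbitrary, this bounds the first term in Eq. (3).

*Long avalanches are large.* Put $t_s=s^{1/(2m)}$ and $\ell_s=t_ss^{4\varepsilon}$. We claim that every interval $[r,r+2t_s]$ before stopping contains a time with $\ell(X)\le\ell_s$. This is immediate if $|X|\le R$ somewhere in the interval.

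Otherwise, $[r,r+t_s]$ lies in the first part of one excursion. Equation (16) and $\int|x_0|\,dt\le Cs$ then give

$$\int_0^{t_s}|p_{X(r)}(t)|\,dt\le Cs^{3\varepsilon}t_s^{2m}.$$

Equivalence of norms on polynomials yields $|x_j(r)|\le Cs^{3\varepsilon}t_s^{2m-1-j}$. Together with $G\le CR$ and $|X|\le s+2$, this gives $\ell(X(r))\le\ell_s$, as claimed.

By Proposition 8, from any state with $\ell(X)\le\ell_s$ the chain is absorbed within time $C\ell_s$ with probability at least $1/2$. An avalanche with $S\le s$ and $T>\ell_ss^\varepsilon$ must survive at least $cs^\varepsilon$ successive such trials. This has probability at most $2^{-cs^\varepsilon}$, which bounds the second term in Eq. (3).

Equation (3) converts the tail of $T$ into the stated tail of $S$.

Finally, take $s$ slightly above $t^{2m}$ on the logarithmic scale in Eqs. (17) and (18). For every $\varepsilon'>0$, this gives $|X(t)|\le t^{2m-1+\varepsilon'}$, except with probability smaller than any power of $1/t$. Applying Eq. (18) to all larger $s$ shows that $\mathbb E|X(t)|^2$ is polynomially bounded. Therefore, for every $\nu$,

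$$N(t)\le t^{2m-1+\varepsilon'}\,\mathbb P(T>t)+O(t^{-\nu}).$$

This completes the proof of Theorem 2. ∎

## V. Conclusions

The mechanism behind the anomalous avalanches of Ref. [4] extends to Jordan blocks of every order. The resulting classes are all distinct, since $\gamma=2m$. The scaling relations $\gamma=(\tau_t-1)/(\tau-1)=1+\delta+\eta$ hold in each of them. By contrast, the values $\delta=1$ and $\tau_t=2$ fail at all sufficiently high orders.

The bound $\delta_m\ge c\sqrt m$ also limits how far the size exponent can be lowered. Extrapolating $\delta=1$ from DP and H+TDP would predict $\tau=1+1/(2m)$. In this hierarchy, $\tau\ge1+c/\sqrt m$ instead, and this order is attained.

Several questions remain open. The proof gives neither the value of $\delta_3$ nor the convergence of $\delta_m/\sqrt m$. It does not cover networks without a brake, where rectification might re-inject activity and change the exponents. Finite-size effects, static exponents and finite-dimensional substrates are also left untreated.

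## Appendix A: Can the activity touch zero and recover?

This appendix proves Lemma 2. Inside $\Omega$, Eq. (2) is a diffusion with the smooth vector fields

$$V_0=\sum_{j<m-1}x_{j+1}\partial_j,\qquad V_1=(m-1)!\sqrt{x_0}\,\partial_{m-1}.$$

Its Itô and Stratonovich forms agree because $m\ge2$.

(a) Every smooth positive function is a controlled trajectory. Such functions join any two states of $\Omega$ in any prescribed time. By the support theorem [13], the diffusion follows any neighborhood of such a trajectory with positive probability. The probability in (a) is lower semicontinuous in $p$, so it is bounded below on compact sets.

(b) Both vector fields are divergence-free. The local stochastic flow thus preserves volume, and

$$\int_\Omega\mathbb P_p(\zeta_0>t,\ p_t\in A)\,dp\le\operatorname{Leb}(A).$$

Suppose that $\zeta_0\le R$, that the state remains bounded by $R$, and that $x'(\zeta_0)=0$. The function $x'$ is Hölder continuous of order $2/5$. For all small $\epsilon$, the path then spends time at least $\epsilon$ in the set where $x_0\le\epsilon^{4/3}$ and $|x_1|\le\epsilon^{1/3}$. Within the ball of radius $R$, this set has volume $O(\epsilon^{5/3})$. By Fatou's lemma, the event has probability zero for almost every $p$.

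Also, $\int_\Omega\mathbb P_p(\zeta_0=t)\,dp$ can be positive for only countably many $t$. By scaling, it vanishes for all $t>0$.

Successive brackets of $V_1$ with $V_0$ span all directions. By Hörmander's theorem [14], the surviving law at any positive time is absolutely continuous. The Markov property then extends both conclusions to every $p\in\Omega$: the first zero has negative slope, and it does not occur at any fixed time.

Finally, a killed solution with $p\ne0$ cannot vanish identically near time $0$, since it would then equal $p$ there. If $\zeta>0$, it is therefore positive at arbitrarily small rational times. After each such time it follows the diffusion, and it must be killed no later than the next zero. This proves (b). ∎

## Appendix B: Independence of the initial state

This appendix proves Proposition 6. Put $\epsilon=e^{-\delta_m-1}$, choose $\nu$ with $e^{-\nu}<\epsilon$, and let $\mathcal V=1+\rho^\nu$. There is a compact $\mathcal Q\subset\Omega$ such that every killed solution with $p\ne0$ satisfies

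$$
\mathbb E\big[\mathcal V(\mathbf y(1));\ \zeta\ge e-1,\ \mathbf y(1)\notin\mathcal Q\big]\le\epsilon\,\mathcal V(p).\tag{19}
$$

To see this, use the moment bounds of Lemma 1 in three ranges.

- As $\rho(p)\to\infty$, scaling gives $\rho(\mathbf y(1))/\rho(p)\to e^{-1}$ in $L^\nu$, uniformly.
- As $\rho(p)\to0$, Corollary 4 gives $\mathbb P(\zeta\ge e-1)\to0$.
- For $\rho(p)$ in a compact subset of $(0,\infty)$, Lemmas 1(c) and 2(b) show that the closed event $\{\zeta\ge e-1,\ x(e-1)\le r\}$ has uniformly vanishing probability as $r\to0$.

Next, let $\varphi(u,p)=\mathbb P_p(\zeta_0>e^u-1,\ \mathbf y(u)\in\mathcal Q)$. This is a nonnegative smooth solution of the time-homogeneous backward equation on $(0,\infty)\times\Omega$.

We use the following Harnack inequality [15]. Consider a second-order operator with smooth coefficients on a bounded domain, satisfying Hörmander's condition and uniformly nondegenerate in one coordinate direction. Fix a point, and a compact subset of the interior of the set reachable from it by controlled trajectories. On that subset, every nonnegative solution is at most a constant times its value at the fixed point. The constant does not depend on the solution.

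The controllability noted in Appendix A thus gives, for each $p_0\in\Omega$,

$$\sup_{\mathcal Q}\varphi(k,\cdot)\le C(p_0)\,\varphi(k+1,p_0)\qquad(k\ge1).$$

The set of $p_0$ for which a given constant works is closed. By Baire's theorem, one constant works on a nonempty open set. Use Lemma 2(a) to pass from $\mathcal N$ to that open set, and later from $\mathcal Q$ to $\operatorname{int}\mathcal N$. With Eq. (11), this yields

$$\sup_{\mathcal Q}\varphi(k,\cdot)\le C_m\pi(k+3)\le C_me^{-\delta_mk}.\tag{20}$$

Now let $\rho(p)=1$. Decompose a surviving path according to the first and last integer times $i\le j$ in $[1,k]$ at which $\mathbf y\in\mathcal Q$. Equations (19) and (20) give

$$
\mathbb P(\zeta\ge e^k-1)\le2\epsilon^k+C_m\sum_{1\le i\le j\le k}\epsilon^{\,i-1}\,e^{-\delta_m(j-i)}\,\epsilon^{\,k-j}\le C_me^{-\delta_mk}.
$$

This proves Proposition 6. ∎
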